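# A Label-Kernel Dichotomy for the Worst-Case Running Time of Greedy HSIC Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy clustering by the Hilbert-Schmidt Independence Criterion (CLUHSIC) relabels one point at a time, and uses a kernel on the labels to arrange the clusters in a chain, ring or hierarchy. We ask how this kernel affects the running time when the number of clusters and the dimension are fixed, so that the global optimum is computable in polynomial time. We prove a dichotomy for the size-normalized objective, at least three clusters, and label kernels with nonnegative entries and positive diagonal. If the kernel is diagonal, as in k-means, the best-improvement rule stops after polynomially many moves, and so do freshly shuffled sweeps in expectation. For every other such kernel there are $m$ points in $\mathbb R^{10}$ and an initial clustering from which exactly one move is improving at each of $2^{\Omega(m)}$ consecutive steps. Without the normalization, the polynomial bounds hold for every label kernel.

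## 1 Introduction

Given $m$ observations with centered kernel matrix $\mathbf K$, dependence-based clustering looks for the assignment of $c$ labels that maximizes the HSIC between observations and labels (Song et al., 2007). A positive semidefinite $c\times c$ matrix $\mathbf A$ specifies how similar the labels are. With normalized cluster indicators, the identity matrix gives kernel k-means, and positive off-diagonal entries give chains, rings and hierarchies. Song et al. optimize all of these with one greedy procedure, CLUHSIC, and report fewer than 20 sweeps over the data in their experiments. Khot & Naor (2009) determined the approximability of the unnormalized objective under the Unique Games Conjecture, but did not study this procedure.

For k-means, CLUHSIC is the method of Hartigan (1975), whose local optima are fixed points of Lloyd's method (Telgarsky & Vattani, 2010). Lloyd's method needs only $m^{O(cd)}$ iterations in dimension $d$, because it visits only Voronoi partitions (Inaba et al., 1994). The iterates of Hartigan's method lack this property. Manthey & van Rhijn (2024) prove a smoothed upper bound for it. They also construct an exponentially long run on the line, using $\Theta(m)$ clusters and a specially chosen order of moves. Manthey et al. (2024) obtain exponentially long runs for every order with two clusters, but in unbounded dimension.

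A natural question is what happens when both $c$ and $d$ are fixed, and whether the answer depends on the label kernel. The global problem is then solvable in polynomial time for every $\mathbf A$, so one might expect the label kernel to be irrelevant.

We show that it is decisive. For diagonal $\mathbf A$, the best-improvement rule makes $m^{O(cd)}$ moves, whatever the precision of the data. To our knowledge, this bound is new even for k-means. For $c\ge3$ and a positive diagonal, one positive off-diagonal entry, however small, allows ten-dimensional instances of the normalized problem on which every order of moves takes exponential time from a suitable start. We know of no earlier lower bound for such clustering methods that holds for every order with both $c$ and $d$ fixed.

The cause can be seen in a group of identical points. If $n_1$ copies of $x$ receive label 1 and $n_2$ copies receive label 2, these two clusters contribute
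$$\|x\|^2\left(A_{11}n_1+A_{22}n_2+2A_{12}\sqrt{n_1n_2}\right).$$
For $A_{12}>0$ this is strictly concave in the split. The objective therefore locks the *sizes* of two similar clusters while leaving their *membership* free. After a small perturbation of the points, the membership can store a counter.

## 2 Greedy Dependence Maximization

Write $\mathbf K$ as the Gram matrix of points $x_1,\dots,x_m\in\mathbb R^d$ with $\sum_i x_i=0$, and assume $2\le c\le m$. For a labeling $y\in\{1,\dots,c\}^m$, let $n_j$ be the size of cluster $j$ and $\sigma_j$ the sum of its points. Let $\Pi$ be the partition matrix, and let $\mathbf P$ be $\Pi$ with columns scaled to unit length. The *normalized* dependence is
$$\mathcal D(y)=\operatorname{tr}(\mathbf K\mathbf P\mathbf A\mathbf P^\top)=\Phi(\sigma,n):=\sum_{j,k}A_{jk}\frac{\langle\sigma_j,\sigma_k\rangle}{\sqrt{n_jn_k}}.\tag{1}$$
It is defined when all clusters are nonempty. The *unnormalized* dependence is
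$$\operatorname{tr}(\mathbf K\Pi\mathbf A\Pi^\top)=\sum_{j,k}A_{jk}\langle\sigma_j,\sigma_k\rangle.\tag{2}$$
Song et al. state their algorithm for (2). They use (1) to recover k-means and in their hierarchical clustering experiment.

A *move* changes one label, and under (1) it may not empty a cluster. A move is *improving* if it strictly increases the objective. It is *steepest* if it is improving and no move gains more. A *sweep* of CLUHSIC visits the points in turn and makes the best improving move of each, if there is one. The algorithm stops after a sweep with no move.

A *forced run* is a sequence of improving moves such that, at each step, every other move strictly decreases the objective.

**Theorem 1** *Suppose that the objective is (1) with $\mathbf A$ diagonal, or (2) with any positive semidefinite $\mathbf A$. Then every sequence of improving moves contains at most $m^{O(cd)}$ steepest moves.*

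This bounds the length of the best-improvement rule. It also covers CLUHSIC with a fresh uniformly random order in each sweep. Unless the labeling is locally optimal, such a sweep begins with a steepest move with probability at least $1/m$. The expected number of sweeps is therefore $m^{O(cd)}$.

**Theorem 2** *Let $c\ge3$, and let $\mathbf A$ be positive semidefinite with positive diagonal and at least one positive off-diagonal entry. There is $\gamma>0$ such that, for all large $m$, some centered set of $m$ points in $\mathbb R^{10}$ has a forced run of length at least $2^{\gamma m}$ for the objective (1).*

Started at the beginning of this run, CLUHSIC needs at least $2^{\gamma m}/m$ sweeps, in whatever order it visits the points. The hierarchy, chain and ring kernels of Song et al. (2007, equations 9–11) all satisfy the hypothesis.

**Corollary 3** *Fix $c\ge3$, $d\ge10$, and a label kernel with nonnegative entries and positive diagonal. For the objective (1), the best-improvement rule makes polynomially many moves on all data and from all starts if and only if $\mathbf A$ is diagonal. The same holds in expectation for freshly shuffled sweeps.*

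The instances of Theorem 2 are easy to solve globally. For fixed $c$ and $d$, a convex function of the cluster sums can be maximized over partitions with prescribed sizes using polynomially many arithmetic operations and function evaluations (Hwang et al., 1999). This applies to (1) for each of the at most $m^c$ size vectors.

Theorem 2 also holds for the Gaussian input kernel $\exp(-s\|x-x'\|^2)$ with sufficiently small $s>0$. Its centered Gram matrix is $2s\mathbf K+O(s^2)$, and a forced run is defined by finitely many strict inequalities.

## 3 Convergence in the Convex Cases

To prove Theorem 1, we compare the current labeling with the result of one Lloyd step. That step has few possible outcomes, and a steepest move achieves a polynomial fraction of its gain. In this section $\mathcal D$ denotes either objective.

**Diagonal kernels** Extend (1) to labelings with empty clusters by omitting their terms. Fix a labeling $y$ with nonempty clusters $S_j$ and means $\mu_j$. Define the scores $g_j(x)=A_{jj}(2\langle\mu_j,x\rangle-\|\mu_j\|^2)$. For any labeling $y'$ with clusters $S'_j$, expanding the squares gives
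$$\mathcal D(y')-\mathcal D(y)=\sum_i\big(g_{y'_i}(x_i)-g_{y_i}(x_i)\big)+\sum_{j:S'_j\neq\emptyset}\frac{A_{jj}}{|S'_j|}\Big\|\sum_{i\in S'_j}(x_i-\mu_j)\Big\|^2.\tag{3}$$
Since $\sum_{i\in S_j}(x_i-\mu_j)=0$, the last inner sum equals a signed sum over the points that enter or leave cluster $j$.

Define $\hat y$ as follows. Points in singleton clusters keep their labels, and every other point takes the first label of highest score. For each $i$ with $\hat y_i\ne y_i$, put
$$e_i=g_{\hat y_i}(x_i)-g_{y_i}(x_i)+\sum_{j\in\{y_i,\hat y_i\}}A_{jj}\|x_i-\mu_j\|^2.$$
The score difference is nonnegative, so by (3), moving $i$ alone to $\hat y_i$ gains at least $e_i/m$. By (3) and Cauchy–Schwarz, $0\le\mathcal D(\hat y)-\mathcal D(y)\le m\sum_i e_i$. Hence, if a steepest move from $y$ gains $\Gamma$,
$$0\le\mathcal D(\hat y)-\mathcal D(y)\le m^3\,\Gamma.\tag{4}$$

**The unnormalized objective** Write $A_{jk}=\langle a_j,a_k\rangle$, so that $\mathcal D(y)=\|\Sigma\|^2$ with $\Sigma=\sum_i x_i\otimes a_{y_i}$. Define $\hat y$ as before, using the scores $g_j(x)=2\langle\Sigma,x\otimes a_j\rangle$. Moving $i$ alone to $\hat y_i$ gains exactly
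$$e_i=g_{\hat y_i}(x_i)-g_{y_i}(x_i)+\|x_i\|^2\|a_{\hat y_i}-a_{y_i}\|^2.$$
Cauchy–Schwarz again gives $0\le\mathcal D(\hat y)-\mathcal D(y)\le m\sum_ie_i$, so (4) holds.

**Counting the steepest moves** The labeling $\hat y$ is determined by the singleton clusters and by the signs of the differences $g_j(x_i)-g_k(x_i)$. There are at most $(m+1)^c$ choices of singleton clusters. The differences are at most $mc^2$ linear forms in the $c(d+1)$ coefficients of the scores, so they have at most $(2mc^2+1)^{c(d+1)}$ sign patterns. Thus the set $V$ of all values $\mathcal D(\hat y)$ has size $m^{O(cd)}$.

Charge a steepest move from $y$ to the least $v\in V$ with $v\ge\mathcal D(y)$, and call $v-\mathcal D(y)$ its gap. By (4), successive gaps charged to the same $v$ shrink by a factor of at most $1-m^{-3}$. Only the last can be zero. Keep every $m^3$-th positive gap. This leaves $q$ numbers, each at most half the previous one.

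We bound $q$ by an argument of Goemans (see Radzik, 1998). The $q$ numbers have $2^q$ distinct subset sums. Every value of $\mathcal D$ is a subset sum of a fixed list of $p\le c^2m^3$ reals: the numbers $K_{il}A_{jj}/n$ with $1\le n\le m$ for (1), or the numbers $K_{il}A_{jk}$ for (2). A subset sum of the gaps is therefore an integer combination of this list with coefficients in $[-q,q]$. So $2^q\le(2q+1)^p$, which gives $q=O(p\log p)$.

Each $v$ is thus charged $O(m^3p\log p)$ times. This proves Theorem 1. ∎

## 4 A Counter on Two Levels

We now build a long forced run in an abstract model of two clusters with locked sizes. A state is a vector $z\in\{0,1\}^J$ of *switches*, of which $|z|\in\{N,N+1\}$ are on. Its *level* is $\ell=|z|-N$. A move flips one switch and must lead to another state.

The same cardinality constraint appears in the odd bisection problems of Manthey et al. (2024). Counters have also been used to slow down local search on sparse objectives (Cohen et al., 2020). Here the objective must instead be, on each level, a convex quadratic of constant rank.

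**Lemma 4** *Let $\alpha_0,\alpha_1>0$, $h\ge1$ and $J=12h+9$. There are an integer $1\le N<J$, affine functions $L_0,L_1$, and a linear map $s:\mathbb R^J\to\mathbb R^8$ such that*
$$F(z)=L_\ell(z)+\alpha_\ell\|s(z)\|^2\tag{5}$$
*has a forced run of length at least $2^h$.*

The run is a depth-first traversal of a binary tree. Most switches spell a word that records the current branch, and seven switches control the traversal.

### 4.1 Words

There are positions $p=1,\dots,4h+2$, with the following letters available. The last position is an exception and has only the letter $\mathtt S$.

| $p \bmod 4$ | Letters |
|---|---|
| 1 | $\mathtt a$ |
| 2 | $\mathtt b,\mathtt S,\mathtt H,\mathtt E$ |
| 3 | $\mathtt 0,\mathtt 1$ |
| 0 | $\mathtt 0,\mathtt 1,\mathtt L,\mathtt R,\mathtt U$ |

Each letter at each position has a switch, giving $12h+2$ switches. A letter at an odd position is *written* when its switch is on. A letter at an even position is written when its switch is off. Let $\pi_p$ count the letters written at position $p$. The switches spell a *word* of length $k$ if $\pi_p=1$ for $p\le k$ and $\pi_p=0$ for $p>k$.

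The remaining switches $z_1,\dots,z_7$ are the *modes*. Let $N$ be one plus the number of switches at even positions, and put
$$\nu=\sum_{u=1}^7z_u-1,\qquad\beta=\sum_p(-1)^{p+1}\pi_p.$$
Then $\ell=\nu+\beta$. On a word, $\beta$ is the parity of the length.

**Keeping the word intact** We construct a function that allows only the end of the word to change. Let $q_k=k(k+1)/2$, and define
$$\kappa_0=\kappa_1=0,\qquad\kappa_k=\kappa_{k-2}+2k(q_k-q_{k-2}).$$
For $b\in\{0,1\}$, let $\Lambda_b$ be the affine function of $(\pi_p)$ whose value on words of length $k$ is $-q_k^2$ if $k\equiv b\pmod2$, and $-q_k^2-\kappa_k$ otherwise. Set
$$Q=\Big(\sum_pp\,\pi_p\Big)^2+(1-\beta)\Lambda_0+\beta\Lambda_1.$$
This function is integer valued and vanishes on words.

Suppose one mode is on and the word has length $k$. A move on a letter switch must keep $\beta\in\{0,1\}$. It therefore writes at a position $p\not\equiv k$, or erases at a position $p\equiv k\pmod 2$ with $p\le k$. The resulting values of $Q$ are, respectively,
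$$2p(q_k-q_{p-1})-(\kappa_k-\kappa_{p-1})\qquad\text{and}\qquad-2p(q_k-q_p)-(\kappa_k-\kappa_p).$$
The second is negative unless $p=k$. The first is negative unless $p=k+1$, because the slopes $(\kappa_j-\kappa_{j-2})/(q_j-q_{j-2})=2j$ are below $2p$ for $j\le p-1$ and above $2p$ for $j\ge p+1$. So each such move appends a letter, deletes the last letter, or makes $Q\le-1$.

### 4.2 The Run

A *stem* of depth $t\le h$ is a concatenation of $t$ blocks, each $\mathtt{ab00}$ or $\mathtt{ab11}$. For a stem $w$ of depth less than $h$, put $w_0=w\mathtt{ab00}$ and $w_1=w\mathtt{ab11}$. The *tour* of $w$ consists of the following rows, in order.

| Mode | Words |
|---|---|
| 1 | $w\mathtt{aS}\to w\mathtt a\to w\mathtt{ab}\to w\mathtt{ab0}\to w\mathtt{ab0L}$ |
| 2 | $w\mathtt{ab0L}\to w\mathtt{ab0}\to w_0\to w_0\mathtt a\to w_0\mathtt{aS}$ |
| | the tour of $w_0$ |
| 3 | $w_0\mathtt{aE}\to w_0\mathtt a\to w_0\to w\mathtt{ab0}\to w\mathtt{ab0U}$ |
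| 4 | $w\mathtt{ab0U}\to w\mathtt{ab0}\to w\mathtt{ab}\to w\mathtt a\to w\mathtt{aH}$ |
| 5 | $w\mathtt{aH}\to w\mathtt a\to w\mathtt{ab}\to w\mathtt{ab1}\to w\mathtt{ab1R}$ |
| 6 | $w\mathtt{ab1R}\to w\mathtt{ab1}\to w_1\to w_1\mathtt a\to w_1\mathtt{aS}$ |
| | the tour of $w_1$ |
| 3 | $w_1\mathtt{aE}\to w_1\mathtt a\to w_1\to w\mathtt{ab1}\to w\mathtt{ab1U}$ |
| 7 | $w\mathtt{ab1U}\to w\mathtt{ab1}\to w\mathtt{ab}\to w\mathtt a\to w\mathtt{aE}$ |

At depth $h$ the tour is empty, and $\mathtt E$ is read as $\mathtt S$. During a row only its mode is on. Consecutive rows are joined by two moves: the new mode is switched on, and then the old one is switched off. We call the state between these two moves a *handover*.

Our run is the tour of the empty stem. It has $8(2^h-1)$ rows. The *time* of a state is the number of moves that precede it.

Call a word *regular* if it is a stem followed by one of the tails
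$$\emptyset,\ \mathtt a,\ \mathtt{aS},\ \mathtt{aH},\ \mathtt{aE},\ \mathtt{ab},\ \mathtt{ab0},\ \mathtt{ab1},\ \mathtt{ab0L},\ \mathtt{ab1R},\ \mathtt{ab0U},\ \mathtt{ab1U}.$$
Its *type* is the pair (depth, tail).

Let $\Delta_t$ be the time between the starts of the rows of modes 1 and 5 in a tour of depth $t$. Define the affine function
$$C=\sum_{t<h}\Delta_t\,[\mathtt 1\text{ is written at position }4t+3].$$
The tour of a stem $w$ of depth $t$ starts at time $12t+C(w)$, and its two halves have equal length. Consequently, the *offset*, defined as time minus $C$, has two properties:

- Within rows, it depends only on the mode and the type.
- At handovers, it depends only on the type.

### 4.3 The Objective

Let $\varphi$ be a function of types satisfying
$$\varphi(t,\mathtt{ab0U})-\varphi(t,\mathtt{ab0})=\varphi(t,\mathtt{ab1U})-\varphi(t,\mathtt{ab1})\qquad(t<h).\tag{6}$$
Then $\varphi$ extends from regular words to an affine function of the letter switches. To see this, give each letter the change in $\varphi$ caused by appending it. In regular words, each letter other than $\mathtt U$ at a given position follows only one type, and (6) makes the weight of $\mathtt U$ consistent. We use the same symbol for this extension.

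Let $B$ be a large parameter. For each mode $u$, define $W_u$ on types as follows.

- On a type visited in a row of mode $u$, let $W_u$ be the offset divided by $\alpha_\beta$.
- For each $t<h$, a mode $u\ne3$ visits exactly one of $(t,\mathtt{ab0})$ and $(t,\mathtt{ab1})$. Call the other its *twin*. On the twin, let $W_u=B$ if $u\in\{2,6\}$, and $W_u=-B$ otherwise. On the twin followed by $\mathtt U$, define $W_u$ by (6).
- On all remaining types, let $W_u=-B^2$.

Mode 3 satisfies (6) because its two rows have the same offsets. As $B\to\infty$, we have $W_u\to-\infty$ on every type that mode $u$ does not visit, except on the twins of modes 2 and 6. These twins have odd length.

Next define $\Psi$. On the type of a handover between modes $u$ and $v$, let
$$\Psi=\text{offset}/\alpha_1-W_u-W_v.$$
Only the tail $\mathtt{aS}$ has two kinds of handover, coming from mode 2 or from mode 6. There $W_2=W_6$, so the definition is consistent. On all other types of even length let $\Psi=-B$. On types of odd length choose values independent of $B$ that satisfy (6).

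Finally, let $\chi$ be the number of written capital letters, and set
$$G=\frac C{\alpha_\ell}+\sum_{u=1}^7z_uW_u+\nu\Psi-Bz_2z_6-B^3\beta\chi+B^4Q+B^5\nu\beta.\tag{7}$$
The last four terms vanish along the run. By construction, $\alpha_\ell G$ equals the time at every state of the run.

### 4.4 Proof of Lemma 4

We show that every move leaving the run has one of two outcomes. Either $G\to-\infty$ as $B\to\infty$, or $\alpha_\ell G$ takes the value of the preceding state. The coefficients of $W_u$ and $\Psi$ are $O(B^2)$, so each of the last three penalties in (7) dominates the terms before it.

**Moves with $\nu\beta=-1$** At a handover, switching off a mode leads to the preceding or following state. Any other move gives $(\nu,\beta)=(1,-1)$. At a word of odd length, switching off the mode gives $(\nu,\beta)=(-1,1)$. In both cases $G\to-\infty$.

**Switching on a second mode** Suppose mode $u$ is on, the word has even length, and mode $v$ is switched on. Then $G\to-\infty$ unless the type is that of a handover, mode $v$ visits it, and $\{u,v\}\ne\{2,6\}$. By the table, two possibilities remain. The new state may be the handover of the run at this word. Otherwise it is the preceding handover with modes 2 and 6 exchanged, which has the same value.

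**Changing a letter in mode $u$** If the result is not a word, then $Q\le-1$. If a letter is appended after a capital, then $\beta\chi=1$. In both cases $G\to-\infty$.

If the result is regular, the table shows that it is either an adjacent word of the same row or has a type that mode $u$ does not visit. Modes 2 and 6 cannot reach their twins in one move. So $G\to-\infty$ whenever a regular result leaves the row.

The remaining results have the form $w\mathtt{ab}\,i\,x$. Here $i$ is a bit, and $x$ is a letter that regularly follows only the opposite bit $\bar\imath$. Since $W_u$ is affine,
$$W_u(w\mathtt{ab}\,i\,x)=W_u(w\mathtt{ab}\,\bar\imath\,x)+W_u(w\mathtt{ab}\,i)-W_u(w\mathtt{ab}\,\bar\imath).$$
There are four cases.

- For $u\in\{1,4,5,7\}$, this is $-B^2+B+O(1)$.
- For $u\in\{2,6\}$, it is at most $-B+O(1)$.
- For $u=3$ and $x\in\{\mathtt L,\mathtt R\}$, it is $-B^2$.
- For $u=3$ and $x=\bar\imath$, both $W_3$ and $C$ take the same values as on $w_i$, which is the preceding state.

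Thus the run is forced for $\alpha_\ell G$ once $B$ is large. Fix such a $B$.

**Reduction to the form (5)** Substituting $\beta=\ell-\nu$ in (7) gives
$$G=B^4\Big(\sum_pp\,\pi_p\Big)^2+\sum_{u=1}^7z_uV_u(z)+L'_\ell(z),$$
with $V_u$, $L'_0$ and $L'_1$ affine. For $\rho>0$ and $z_u\in\{0,1\}$,
$$z_uV_u=\tfrac12(\rho z_u+V_u/\rho)^2-\tfrac12\rho^2z_u-V_u^2/(2\rho^2).$$
For large $\rho$, dropping the last term preserves all the strict inequalities of the run. On each level, what remains is an affine function plus the same eight squares of affine functions. Absorb their constant terms into the affine part and multiply by $\alpha_\ell$. This gives (5). ∎

We may pad the construction with further switches, each held on or off by a large penalty in $L_0$ and $L_1$. We then increase $N$ by the number held on.

## 5 Locking the Cluster Sizes

We now realize (5) by data. Let $\mathbf A$ be as in Theorem 2, with labels numbered so that $A_{12}>0$.

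### 5.1 Locks

Consider finitely many labeled atoms of positive mass in the plane. Let $p_j$ be the mass of label $j$, let $\sigma_j$ be its mass-weighted sum, and put $\mu_j=\sigma_j/p_j$. Adding mass at $x$ to label $j$ changes $\Phi(\sigma,p)$ at the rate
$$g_j(x)=\frac{\langle w_j,2x-\mu_j\rangle}{\sqrt{p_j}},\qquad w_j=\sum_kA_{jk}\frac{\sigma_k}{\sqrt{p_k}}.\tag{8}$$
We again call $g_j$ the score of label $j$.

Suppose two *free* atoms, with labels 1 and 2, share a location $x_*$. All other atoms are *anchors*, and each label in use has at least one anchor. After transferring mass $t$ from the second free atom to the first, write
$$f(t)=\Phi,\qquad\theta(t)=\nabla_{\sigma_1}\Phi-\nabla_{\sigma_2}\Phi,\qquad\alpha(t)=\frac{A_{11}}{p_1}+\frac{A_{22}}{p_2}-\frac{2A_{12}}{\sqrt{p_1p_2}}.$$
Positive semidefiniteness gives $\alpha\ge0$. Adding a vector $\xi$ to $\sigma_1$ and subtracting it from $\sigma_2$ changes $\Phi$ by exactly
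$$\langle\theta,\xi\rangle+\alpha\|\xi\|^2.\tag{9}$$

We call the configuration a *lock* if the following hold at $t=0$.

1. $f'=0$, $f''<0$, $\alpha>0$ and $\det(\theta,\theta')\ne0$.
2. At each anchor, its own label has strictly the highest score. At $x_*$, labels 1 and 2 have higher scores than all other labels.

Every condition except $f'=0$ is open. Since $f''<0$, that condition can be restored after a small smooth perturbation by a small transfer between the free atoms. We call this *rebalancing*. It does not change $\sum_j\sigma_j$.

**Lemma 5** *There is a lock that uses all $c$ labels and has $\sum_j\sigma_j=0$.*

*Proof.* **Labels 1 and 2** The leading $2\times2$ block of $\mathbf A$ has a positive eigenvector $(v_1,v_2)$ with eigenvalue $\lambda>0$. Place mass $v_j^2$ of label $j$ at $x_*=(1,0)$. With $p_1=v_1^2+t$ and $p_2=v_2^2-t$, the objective is
$$f_0(t)=A_{11}p_1+A_{22}p_2+2A_{12}\sqrt{p_1p_2}.$$
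Here $f_0'(0)=0$ and $f_0''<0$. At $t=0$ both scores equal $\lambda(2\langle x_*,x\rangle-1)$.

Turn half of each label's mass into an anchor. Displace the two anchors so that $\sigma_1$ gains $(\epsilon,\epsilon)$ and $\sigma_2$ loses it. Direct calculation gives
$$f=f_0+2\epsilon f_0'+2\epsilon^2\alpha,\qquad\theta=2(f_0'+\epsilon\alpha,\ \epsilon\alpha),\qquad\det(\theta,\theta')=4\epsilon(f_0'\alpha'-f_0''\alpha).$$
For small $\epsilon>0$, the function $f$ has a nondegenerate maximum at $t_\epsilon=-2\epsilon+O(\epsilon^2)$.

The function $\alpha$ is analytic and not identically zero, since it diverges as $p_1\to0$. Nor is $f_0'\alpha'-f_0''\alpha$ identically zero. If it were, $\alpha\ge0$ would be a nonzero multiple of $f_0'$, which changes sign. Both functions therefore have isolated zeros, and are nonzero at $t_\epsilon$ for small $\epsilon$.

At $t_\epsilon$, the affine function $g_1-g_2$ vanishes at $x_*$ and has gradient $\theta$. Moreover $\langle\theta,(1,1)\rangle=2f_0'+4\epsilon\alpha>0$, so each anchor strictly prefers its own label. Transferring mass $t_\epsilon$ thus gives a lock on two labels. Fix $\epsilon$ so small that both scores are positive at every atom and negative at the origin.

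**Label 3** Add an anchor of mass $M$ at $-(\sigma_1+\sigma_2)/M$. This centers the configuration. As $M\to\infty$, we have $\sigma_3/\sqrt M\to0$, so the perturbations of $f,\theta,g_1,g_2$ and their derivatives tend to zero. Also $g_3\to0$ on bounded sets, and the new anchor tends to the origin. By the choice of $\epsilon$, rebalancing gives a centered lock for large $M$.

**Further labels** Suppose we have a centered lock on labels $1,\dots,j-1$. Let $w(t)=\sum_{k<j}A_{jk}\sigma_k/\sqrt{p_k}$. Choose a unit vector $e$ in the direction of $w(0)$ if $w(0)\ne0$, and orthogonal to $w'(0)$ otherwise.

Add an anchor of label $j$ and mass $R^{-3}$ at $Re$, and recenter by a translation of size $O(R^{-2})$. Then $\sigma_j/\sqrt{p_j}=R^{-1/2}e+O(R^{-2})$. Up to a constant, $f(t)$ changes by
$$2R^{-1/2}\langle w(t),e\rangle+O(R^{-2}),$$
with the same error bound for its derivatives. Rebalancing therefore transfers mass $O(R^{-1/2})$, and only $O(R^{-2})$ if $w(0)=0$. In either case, as $R\to\infty$,
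$$w_j=\omega\,(e+o(1))\quad\text{with}\quad\omega\ge A_{jj}R^{-1/2}.$$

By (8), the score $g_j$ at the new anchor is at least $(1-o(1))A_{jj}R^2$, while all other scores there are $O(R)$. At the old atoms $g_j\to-\infty$, and the old scores converge to their former values. For large $R$ we therefore have a centered lock on $j$ labels. ∎

### 5.2 Proof of Theorem 2

**Two tied levels** Scale the lock of Lemma 5 to total mass one. For large $m$, round its masses to multiples of $1/m$ with total one, and recenter. These changes are $O(1/m)$.

Displace an anchor of each of labels 1 and 2 so that $\sigma_1$ gains $\tau\theta'(0)$ and $\sigma_2$ loses it. Write $f_m(t,\tau)$ for the resulting objective. For $\tau$ near zero, the quantity $m\big(f_m(1/m,\tau)-f_m(0,\tau)\big)$ converges uniformly as $m\to\infty$. By (9), its limit is $\tau\|\theta'(0)\|^2+O(\tau^2)$, which changes sign at zero. So there are $\tau_m\to0$ with
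$$f_m(0,\tau_m)=f_m(1/m,\tau_m).$$

Take $\tau=\tau_m$, and replace each atom of mass $k/m$ by $k$ points. Since $\Phi$ is homogeneous of degree one, the dependence is $m$ times the weighted objective. Let $N$ be the number of free points with label 1. Consider the labelings in which the anchors keep their labels, $N+\ell$ free points have label 1 for some $\ell\in\{0,1\}$, and the other free points have label 2. All these labelings have the same dependence $\mathcal D^0$.

For large $m$, every move out of this family strictly decreases the dependence. For moves to $\ell=-1$ or $\ell=2$, this follows from strict concavity in $t$. Any other such move, of a point $x$ from label $j$ to label $k$, changes the dependence by $g_k(x)-g_j(x)+o(1)$. This is negative by the second lock condition.

Let $\theta_\ell$ and $\alpha_\ell>0$ be the coefficients in (9) for this data set at level $\ell$. Since $m\det(\theta_0,\theta_1)\to\det(\theta(0),\theta'(0))\ne0$, the vectors $\theta_0,\theta_1\in\mathbb R^2$ are linearly independent for large $m$.

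**Inserting the counter** Each of labels 1 and 2 has $\Omega(m)$ free points. Apply Lemma 4 with these $\alpha_0,\alpha_1$ and with $h=\Omega(m)$. Pad it so that the switches are exactly the free points and its value of $N$ is the one above. Switch $i$ is on when point $i$ has label 1.

On level $\ell$ we have $1=|z|/(N+\ell)$, so we may take $L_\ell$ to be linear. Because $\theta_0$ and $\theta_1$ are independent, there are $b_i\in\mathbb R^2$ with
$$L_\ell(z)=\sum_iz_i\langle\theta_\ell,b_i\rangle\qquad(\ell=0,1).$$

Write $s(z)=\sum_iz_is_i$, and embed the plane in $\mathbb R^2\times\mathbb R^8$. Displace free point $i$ by $\xi_i=(\eta^2b_i,\eta s_i)$, and displace one anchor point of label 2 by $-\sum_i\xi_i$. The data remain centered. In state $z$, the sum $\sigma_1$ gains $\sum_iz_i\xi_i$ and $\sigma_2$ loses the same vector. By (9),
$$\mathcal D=\mathcal D^0+\eta^2F(z)+O(\eta^4).$$

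For small $\eta>0$, moves out of the family still strictly decrease $\mathcal D$, and the strict inequalities of Lemma 4 hold within it. The forced run of $F$ is therefore a forced run of $\mathcal D$, of length at least $2^h=2^{\Omega(m)}$. ∎

## 6 Conclusion

With the number of clusters and the dimension fixed, best-improvement and freshly shuffled CLUHSIC are polynomial (the latter in expectation) under size normalization alone or label structure alone. When the two are combined, a single pair of similar labels among three or more can force an exponential run, although the global problem remains polynomial.

The lower bound uses a chosen initial clustering and exponentially small differences between points. It does not address random initialization or noisy data, and so is consistent with the short runs reported in practice. Our upper bound does not cover sweeps in one fixed order. For the normalized objective, we also leave open non-diagonal kernels with two labels or with no positive off-diagonal entry.
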